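# Second-Order Last-Iterate Bounds for Subgradient Langevin Sampling from Non-smooth Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Habring, Holler and Pock introduced two subgradient Langevin methods for densities $\pi\propto e^{-F-G\circ K}$ with convex $F$ and convex, non-differentiable $G$. Their Kullback–Leibler guarantees concern averaged laws and have a bias of order $\sqrt{d\tau}$ or $\tau$ in the step size $\tau$. We show that, after a short final phase of decreasing steps, the last iterate has a bias of order $\tau^2$. The bound has universal constants and involves neither strong convexity nor an isoperimetric constant. It lowers the complexities $\epsilon^{-3}$ and $\epsilon^{-2}$ to $\epsilon^{-3/2}$. The final phase cannot be omitted: for constant steps the stationary bias is $(c_*\mathcal J+o(1))\tau^{3/2}$, where $c_*$ is an explicit number and $\mathcal J$ is the weighted squared jump of the gradient of the potential.

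**Key words.** Unadjusted Langevin algorithm, non-smooth sampling, last iterate, relative entropy

**MSC codes.** 65C40, 65C05, 60J22

## 1. Introduction

We consider a probability density $\pi\propto e^{-U}$ on $\mathbb R^d$ with $U(x)=F(x)+G(Kx)$ and $K$ linear. Posteriors with total variation or sparsity priors are typical examples. Our hypotheses on $U$ are those of the general theorem in [12].

**Assumption 1.** The function $G$ is convex and $L_G$-Lipschitz. The function $F$ is convex and

- (a) $L_F$-Lipschitz, or
- (b) differentiable with $\beta$-Lipschitz gradient.

In case (a) put $L=L_F+L_G\|K\|$ and $\beta=0$. In case (b) put $L=L_G\|K\|$. In both cases let
$$\Lambda=L^2+\beta d .$$

An iteration of the methods in [12] takes a subgradient step on $G\circ K$, then a proximal step (Prox-sub) or a gradient step (Grad-sub) on $F$, and adds Gaussian noise. For the average $\bar\mu_n$ of the first $n$ laws, the guarantee proved there is
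$$\mathrm{KL}(\bar\mu_n|\pi)\le\frac{W^2}{2n\tau}+\frac\tau2L_G^2\|K\|^2+\begin{cases}L_F\sqrt{2d\tau}&\text{in case (a)},\\ \beta d\tau&\text{in case (b)},\end{cases}$$
where $W$ is an initial Wasserstein distance.

We keep the iteration and append $O((\Lambda\tau)^{-1}\log\frac1{\Lambda\tau})$ steps of decreasing size. Provided $\Lambda\tau(1+\log n)^3$ is below a universal constant, the law $\mu_N$ of the last iterate then satisfies
$$\mathrm{KL}(\mu_N|\pi)\le C\left(\frac{W_2^2(\mu_0,\pi)+\tau}{n\tau}+(\Lambda\tau)^2\right)$$
with a universal constant $C$.

## 2. Related Works

The analysis in [12] builds on Durmus, Majewski and Miasojedow [8], whose subgradient method has an averaged KL bias of order $\tau$ for Lipschitz potentials. To our knowledge, these two papers give the best published KL guarantees for unadjusted schemes under Assumption 1. Lehec [14] proves Wasserstein bounds for non-smooth convex potentials, and [17] treats non-convex ones. Frühwirth and Habring [10] obtain ergodicity and a $W_2$ bias of order $\sqrt\tau$ under strong convexity.

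Recent improvements concern the Wasserstein distance and strongly convex potentials. Pedrotti and Whalley [18] prove a first-order bias in the smooth case. Their Poisson corrector uses a spectral multiplier closely related to our function $m$. Xin and Zhang [22, 23] treat the Moreau–Yosida algorithm and reach $W_2\le\epsilon$ in $\tilde O(\epsilon^{-1})$ steps. As in [23], we use Bochner's identity with the Hessian of $U$ kept as a weight. Samplers with inner correction steps achieve polylogarithmic dependence on the accuracy under isoperimetric assumptions [7, 9, 15]. They form a different class of algorithms, with which we do not compete.

Our proofs also use several known devices:

- shifted couplings [1, 5];
- Loeper's comparison of $W_2$ with a negative Sobolev norm [16];
- the Alexandrov–Bakelman–Pucci (ABP) argument [6];
- truncation by an obstacle problem (partial balayage);
- resolvent bounds for powers of operators.

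The contributions are as follows; see also Table 1.

- We prove the second-order last-iterate bound above (Theorem 4.10). In case (a) the dimension does not appear in it.
- We construct the stationary law without strong convexity and prove exponential convergence in $\chi^2$, up to the same bias (Theorem 4.13).
- We determine the stationary bias for constant steps, including its leading constant (Theorem 5.2).

| Result | Output | Case (a) | Case (b) |
|---|---|---|---|
| Subgradient method [8] | average | $\epsilon^{-2}$ | – |
| Prox-sub, Grad-sub [12] | average | $d\epsilon^{-3}$ | $d\epsilon^{-2}$ |
| Corollary 4.11 | last iterate | $\epsilon^{-3/2}$ | $d\epsilon^{-3/2}$ |

*Table 1. Iterations sufficient for $\mathrm{KL}\le\epsilon$ when $\epsilon$ is small, with the Lipschitz constants and the initial Wasserstein distance fixed.*

We analyse Prox-sub in case (a) and Grad-sub in case (b). This covers every potential in Assumption 1, but not the use of Prox-sub with a non-Lipschitz $F$. The universal constants are not computed.

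**Outline of the paper.** Section 3 fixes notation. Section 4 contains the algorithm and the convergence results, and Section 5 the exact bias. The lemmas are proved in Appendix A.

## 3. Notation and Preliminaries

Write $U=U_0+U_1$, with $(U_0,U_1)=(U,0)$ in case (a) and $(G\circ K,F)$ in case (b). The almost everywhere defined gradients are $b=b_0+b_1$. Thus $|b_0|\le L$, and $b_1$ is $\beta$-Lipschitz.

The letters $c,C$ denote positive universal constants, and $\xi,\xi_k$ are independent standard Gaussian vectors. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_p$ for the norm of $L^p(\pi)$. The norm and inner product of $L^2(\pi)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Further,
$$\|\phi\|_{-1}=\sup\{\langle\phi,u\rangle:\|\nabla u\|\le1\}.$$

Being log-concave, $\pi$ has exponential tails and a finite Poincaré constant $C_P$ [4]. Integration by parts gives $\int|b_1|^4b_1\cdot b\,d\pi\le\beta(d+4)\int|b_1|^4d\pi$. By Hölder's inequality,
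$$\|b_1\|_6\le3\sqrt\Lambda,\qquad\|b\|_6\le4\sqrt\Lambda .$$

Let $A=-\Delta+b\cdot\nabla$ be the self-adjoint operator of the form $\|\nabla u\|^2$ on $H^1(\pi)$, and let $P_t=e^{-tA}$. Since $b$ grows at most linearly, cutting off and mollifying shows that $C_c^\infty$ is a core for $A$. We use the Bakry–Émery estimates, which hold for convex $U$ without smoothness [3, 21]:
$$|\nabla P_tu|\le P_t|\nabla u|,\qquad 2t|\nabla P_tu|^2\le P_t(u^2).\tag{3.1}$$

We define $W_2$ and KL also for finite measures of equal mass. Here $\mathrm{KL}(\nu'|\nu'')=\int\Psi(d\nu'/d\nu'')\,d\nu''$ with $\Psi(t)=t\log t-t+1$. This functional is jointly subadditive and decreases under Markov kernels. Finally, $\chi^2(h\pi|\pi)=\|h-1\|^2$.

**Lemma 3.1.** *Probability densities $h,h',h''$ with respect to $\pi$ satisfy*
$$\mathrm{KL}(h\pi|\pi)\le C\big(\|h-h'\|^2+\mathrm{KL}(h'\pi|h''\pi)+\|h''-1\|^2\big).$$

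## 4. Subgradient Langevin Sampling with a Final Halving Phase

Fix any measurable selection $g(x)\in K^*\partial G(Kx)$. Let $S_\tau=\operatorname{prox}_{\tau F}$ in case (a) and $S_\tau=I-\tau\nabla F$ in case (b).

> **Algorithm 1** (the iteration of [12] with a halving schedule).
>
> **Input:** $X_0\sim\mu_0$, $\tau>0$, $n\ge1$.
>
> 1. Set $M=\lceil1/(\Lambda\tau)\rceil$, $J=\lceil\log_2M\rceil$ and $N=n+J(M+1)$.
> 2. Let $\tau_0=\dots=\tau_n=\tau$. For $j=1,\dots,J$, let the next $M+1$ step sizes equal $2^{-j}\tau$.
> 3. For $k=0,\dots,N-1$, set $X_{k+1}=S_{\tau_{k+1}}(X_k-\tau_kg(X_k))+\sqrt{2\tau_{k+1}}\,\xi_{k+1}$.
>
> **Output:** $X_N$.

Let $\mu_k$ be the law of $X_k$, and let $R$ be the transition kernel for the constant step $\tau$. Put $\eta=\sqrt{\Lambda\tau}$.

The substitution $x\mapsto x/\sqrt\tau$ reduces the step size to one. In the lemmas, propositions and proofs of this section we therefore assume
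$$\tau=1,\qquad L\le\eta,\qquad\beta d\le\eta^2,\qquad\eta\le c.$$
We write $P=P_1$ and define the drift $\tilde b$ by $x-\tilde b(x)=S_1(x-g(x))$.

### 4.1. Convergence in a General Setting

We first show that $R-P$ is small relative to $I-P$. This identifies the leading error of the chain started at $\pi$, which the halving phase then removes. A transport argument extends the result to arbitrary initial laws.

Define the smoothed potential
$$\hat U(x)=U_1(x)+\min_y\big\{U_0(y)+\tfrac\eta2|x-y|^2\big\},\qquad\hat b=\nabla\hat U .$$
The standard properties of the Moreau envelope give $0\le U-\hat U\le\eta/2$, $|\hat b-b_1|\le\eta$ and $0\preceq\nabla^2\hat U\preceq2\eta I$. This function is used only in the analysis.

**Lemma 4.1.** *We have $\|b-\hat b\|+\|\nabla\hat b\|\le C\eta^{3/2}$. For $u\in\operatorname{dom}A$,*
$$\|\nabla^2u\|\le\|Au\|,\qquad\|(b-\hat b)\cdot\nabla u\|+\|\nabla^2\hat U\,\nabla u\|\le C\eta^{1/2}\|Au\| .$$
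*For $u\in H^1(\pi)$,*
$$|\langle b_0,\nabla P_tu\rangle-\langle P_tb_0,\nabla u\rangle|\le L\|b\|\int_0^t\|AP_su\|\,ds.\tag{4.1}$$

The algorithm evaluates $\partial F$ at a displaced point. The next two lemmas control the resulting error without a Poincaré constant. Let
$$D_x(z)=U(x+z)-U(x)-b(x)\cdot z,\qquad\Xi(t)=\min\{|t|,t^2\}.$$

**Lemma 4.2.** *For $u\in\operatorname{dom}A$,*
$$\int\min\{1,D_x(\nabla u(x))\}\,d\pi(x)\le C\int\Xi(Au)\,d\pi .$$

Call $\gamma\in(0,1]$ *admissible* if $\eta\log(1/\gamma)\le1$.

**Lemma 4.3.** *The field $a=\tilde b-b$ satisfies $\|a\|\le C\eta^2$. For admissible $\gamma$ and $u\in\operatorname{dom}A$,*
$$\|a\cdot\nabla u\|\le C\eta^{1/2}\|(A+\gamma)u\|,\qquad\|a\cdot\nabla u\|_1\le C\eta^2\|(A+\gamma)u\| .$$

For $0<t\le1$, let $Y_t=x-t\tilde b(x)+\sqrt{2t}\,\xi$ and $w_t=Y_t-x$. The derivative in $t$ is $\dot Y_t=w_t/(2t)-\tilde b(x)/2$. Define
$$R_tu(x)=\mathrm E\,u(Y_t),\qquad\mathcal D_t=R_t-P_t,\qquad\mathcal C_tv(x)=\mathrm E\big[(b(Y_t)-\tilde b(x))\cdot v(Y_t)\big].$$
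In particular, $R_1=R$.

**Lemma 4.4.** *The following holds for every measurable drift with $|\tilde b-b_1|\le4\eta$. For $p\in\{3/2,2\}$, $i\in\{0,1\}$ and matrix fields $V$,*
$$\big\|\mathrm E[(\beta|w_t|)^i|V(Y_t)|]\big\|_p+\sqrt t\,\big\|\mathrm E[(\beta|w_t|)^i|V(Y_t)\dot Y_t|]\big\|_p\le C\eta^{2i}\|V\|_p.\tag{4.2}$$
*Moreover,*
$$\mathcal D_tu=\int_0^t\mathcal C_s\nabla P_{t-s}u\,ds,\qquad\|\mathcal C_tv\|_p\le C\eta\|v\|_p,\tag{4.3}$$
$$\|R_tu-u\|\le C\|\nabla u\|,\qquad\|\mathcal D_tu\|\le C\eta\min\{\|u\|,\|\nabla u\|\}.\tag{4.4}$$

The leading error is the function
$$\psi=m(\tau A)U_0,\qquad m(z)=1-\frac z{e^z-1}.$$
Since $0\le m(z)\le\min\{z,\sqrt z\}$, in our normalisation
$$\|\psi\|+\|\psi\|_{-1}\le2\eta.\tag{4.5}$$

**Proposition 4.5.** *We have $\|\psi\|\le C\eta^{3/2}$. If $\gamma$ is admissible and $H=I-P+\gamma$, then for all $f\in L^2(\pi)$,*
$$\|(R-P)f\|\le C\eta^{1/2}\|Hf\|,\qquad\Big|\int(Rf-f)\,d\pi-\langle\psi,(I-P)f\rangle\Big|\le C\eta^2\|Hf\| .$$

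*Proof.* Put $[u]=\min\{\|\nabla u\|,\|(A+\gamma)u\|\}$. By linearity, we may assume that $f$ lies in the spectral subspace of $A$ for $[0,1]$ or for $(1,\infty)$. In either case,
$$\int_0^1[P_{1-t}f]\,dt\le C\|Hf\|.\tag{4.6}$$
In view of (4.3), we estimate $\mathcal C_tv$ for $v=\nabla u$ in terms of $[u]$. It suffices to take $u\in C_c^\infty$.

*Step 1: the norm bound.* Differentiating $\mathrm E[(\hat b(Y_s)-\tilde b(x))\cdot v(Y_s)]$ in $s$ gives
$$\begin{aligned}\mathcal C_tv={}&R_t\big((b-\hat b)\cdot v\big)+(\hat b-b-a)\cdot v\\&+\int_0^t\mathrm E\Big[(\nabla^2\hat U\,v)(Y_s)\cdot\dot Y_s+(\hat b(Y_s)-\tilde b(x))\cdot\nabla^2u(Y_s)\dot Y_s\Big]ds .\end{aligned}$$
Here $|\hat b(Y_s)-\tilde b(x)|\le5\eta+\beta|w_s|$. Lemmas 4.1 and 4.3 and (4.2) bound the norm of each term by $C\eta^{1/2}\|(A+\gamma)u\|$. Together with (4.3), this gives $\|\mathcal C_tv\|\le C\eta^{1/2}[u]$. The bound on $R-P$ follows from (4.6).

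*Step 2: the main term of the mean.* We have $\|(I-P_t)^{1/2}v\|\le\min\{\|v\|,\|\nabla v\|\}$. Applying this to $b-\hat b$, $\hat b$ and $b_1$ yields
$$\|(I-P_t)^{1/2}b_0\|\le C\eta^{3/2},\qquad\|(I-P_t)^{1/2}b_1\|\le\eta^2.\tag{4.7}$$
We claim that
$$\Big|\int\mathcal C_tv\,d\pi-\langle b_0-P_tb_0,v\rangle\Big|\le C\eta^2[u].\tag{4.8}$$
The definitions give
$$\int\mathcal C_tv\,d\pi=\langle b-P_tb,v\rangle+\langle1,\mathcal D_t(b\cdot v)\rangle-\langle b,\mathcal D_tv\rangle-\langle a,R_tv\rangle.\tag{4.9}$$
The same identity holds with $b_0$ in place of $b$ on the right, if we add $\int\mathrm E[(b_1(Y_t)-b_1(x))\cdot v(Y_t)]\,d\pi$. In that version, every term after the first is at most $C\eta^2\|v\|$ in absolute value, by (4.2), (4.4) and Lemma 4.3. So the left side of (4.8) is at most $C\eta^2\|v\|$, for every vector field $v\in L^2(\pi)$.

*Step 3: the other half of (4.8).* By Step 2 and (4.7), $|\int\mathcal C_tv\,d\pi|\le C\eta^{3/2}\|v\|$ for all fields $v$. By (4.3), this integral is also at most $C\eta\|v\|_{3/2}$. Insert these bounds in the formula for $\mathcal D_t$ and use (3.1). We obtain
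$$|\langle1,\mathcal D_t\phi\rangle|\le C\eta^{3/2}\|\phi\|,$$
and, whenever $|\nabla\phi|\le\phi_1+\phi_2$ with $\phi_1,\phi_2\ge0$,
$$|\langle1,\mathcal D_t\phi\rangle|\le C\eta^{3/2}\|\phi_1\|+C\eta\|\phi_2\|_{3/2}.$$
For the latter, split $\nabla P_s\phi$ into two fields bounded by $P_s\phi_1$ and $P_s\phi_2$.

Apply the first bound to $(b-\hat b)\cdot v$. Apply the second to $\hat b\cdot v$, with $\phi_1=|\nabla^2\hat U\,v|$ and $\phi_2=|\hat b||\nabla^2u|$. Since $\|\phi_2\|_{3/2}\le\|\hat b\|_6\|\nabla^2u\|$, Lemma 4.1 gives
$$|\langle1,\mathcal D_t(b\cdot v)\rangle|\le C\eta^2\|Au\|.$$
Next, $|\langle b,\mathcal D_tv\rangle|\le C\eta^2\|\nabla^2u\|$ by (4.4), and
$$|\langle a,R_tv\rangle|\le\|a\cdot v\|_1+\|a\|\,\|R_tv-v\|\le C\eta^2\|(A+\gamma)u\| .$$
Finally, (4.7) allows us to replace $b$ by $b_0$ in the first term of (4.9). This proves (4.8).

*Step 4: identification of $\psi$.* By (4.1),
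$$|\langle b_0-P_tb_0,\nabla u\rangle-\langle U_0-P_tU_0,Au\rangle|\le C\eta^2[u].\tag{4.10}$$
The spectral theorem gives
$$\int_0^1\langle U_0-P_tU_0,AP_{1-t}f\rangle\,dt=\langle U_0,(I-P-AP)f\rangle=\langle\psi,(I-P)f\rangle .$$
Together with (4.6) and (4.8), this proves the estimate of the mean.

Inequalities (4.6) and (4.10) hold also for $\gamma=0$. With (4.7) they give $|\langle\psi,(I-P)f\rangle|\le C\eta^{3/2}\|(I-P)f\|$. Since $\psi$ has mean zero, $\|\psi\|\le C\eta^{3/2}$. ∎

Densities with respect to $\pi$ evolve under the adjoint $T=R^*$.

**Proposition 4.6.** *If $k\ge1$ and $\eta\log k\le1$, then*
$$\|T^k-P^k\|\le C\eta^{1/2},\qquad\|T^k\phi\|\le Ck^{-1/2}(\|\phi\|+\|\phi\|_{-1}),\tag{4.11}$$
$$\|T^k1-1\|\le C\eta^{3/2},\qquad\|T^k1-1-\psi\|\le C(\eta^2+\eta k^{-1/2}).\tag{4.12}$$

*Proof.* Take $\gamma=1/k$. By Proposition 4.5, $T=P+HB$ with $\|B\|\le C\eta^{1/2}\le1/2$. For $|z|\ge1+\gamma$ we have $\|(z-P)^{-1}H\|\le1$, and therefore
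$$(z-T)^{-1}=\big(I-(z-P)^{-1}HB\big)^{-1}(z-P)^{-1}.$$
With $\rho=\operatorname{dist}(z,[0,1])$, it follows that
$$\|(z-T)^{-1}\|\le\frac2\rho,\qquad\|(z-T)^{-1}-(z-P)^{-1}\|\le\frac{C\eta^{1/2}}\rho,\qquad\|(z-T)^{-1}(I-P)^{1/2}\|\le\frac2{\sqrt\rho}.$$
On the circle $|z|=1+\gamma$ we have $\rho\ge c(1/k+|\arg z|)$. Hence the formula
$$T^k=\frac1{2\pi\mathrm i(k+1)}\oint z^{k+1}(z-T)^{-2}dz\tag{4.13}$$
gives $\|T^k-P^k\|\le C\eta^{1/2}$ and $\|T^k(I-P)^{1/2}\|\le Ck^{-1/2}$. Since $(1-e^{-s})^{-1}\le1+1/s$, we obtain (4.11).

Proposition 4.5 also says that $T1-1=(I-P)\psi+H\phi$ with $\|\phi\|\le C\eta^2$. Thus
$$T1-1=(I-T)\psi+H\phi',\qquad\phi'=\phi+B\psi,\qquad\|\phi'\|\le C\eta^2.$$
Apply $\sum_{i<k}T^i$ and use $H=(I-T+\gamma)(I-B)^{-1}$:
$$T^k1-1=\psi-T^k\psi+\Big(I-T^k+\frac1k\sum_{i<k}T^i\Big)(I-B)^{-1}\phi' .$$
The last term has norm at most $C\eta^2$. Now (4.12) follows from (4.5), (4.11) and $\|\psi\|\le C\eta^{3/2}$. ∎

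Let $Q$ be the operator that maps the density of $X_n$ to that of $X_N$.

**Proposition 4.7.** *We have $\|Q\|\le C$ and $\|Q(1+\psi)-1\|\le C\eta^2$.*

*Proof.* Let $\eta_j=2^{-j/2}\eta$, and let $T_j,\psi_j$ correspond to the step $2^{-j}$. Block $j$ acts as $T_j^MT_j'$, where $T_j'$ is the single iteration whose subgradient step still has the previous size.

Rescale so that the step of block $j$ is one. The drift of $T_j'$ is within $4\eta_j$ of $b_1$. So (4.4) gives
$$\|T_j'-P\|\le C\eta_j,\qquad\|T_j'1-1\|+\|T_j'1-1\|_{-1}\le C\eta_j .$$
Proposition 4.6 applies with $k=M$, because $\eta\log M\le1$. Hence $\|T_j^MT_j'\|\le1+C\eta_j^{1/2}$, and all products of consecutive blocks have norm at most $C$. Now write
$$T_j^MT_j'(1+\psi_{j-1})=T_j^M1+T_j^M(T_j'1-1+P\psi_{j-1})+T_j^M(T_j'-P)\psi_{j-1}.$$
By (4.5), (4.11) and (4.12), this differs from $1+\psi_j$ by at most $C(\eta_j^2+\eta_jM^{-1/2})\le C\eta\eta_j$ in norm. Summing over $j$ gives $\|Q(1+\psi)-1-\psi_J\|\le C\eta^2$. Finally, $\|\psi_J\|\le2\eta_J\le2\eta^2$. ∎

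It remains to treat initial laws that are close to $\pi$ only in $W_2$. The next lemma is a version of the estimate in [5]. Its error is of first order in the step size, but proportional to the mass involved. The lemma after it makes that mass small.

**Lemma 4.8.** *Let $\nu',\nu''$ have mass $\alpha$ and finite second moments. For $k\ge1$,*
$$W_2^2(\nu'R^k,\nu''R^k)\le W_2^2(\nu',\nu'')+4\alpha k\eta^2,$$
$$\mathrm{KL}(\nu'R^k|\nu''R^k)\le\frac{W_2^2(\nu',\nu'')}{4k}+\alpha\eta^2(1+\log k).$$

**Lemma 4.9.** *Let $\nu',\nu''$ have equal mass, finite second moments and $\mathrm{KL}(\nu'|\nu'')<\infty$. Suppose that $\nu''\le\pi R^l$ with $l\ge1$ and $\eta\log l\le1$. Then*
$$\nu'-\nu''=\phi\pi+\sigma'-\sigma'',$$
*where:*

- *$|\phi|\le4$ and $\|\phi\|_{-1}\le2W_2(\nu',\nu'')$;*
- *$\sigma'\le\nu'$ and $\sigma''\le\nu''$ are positive measures of equal mass at most $C(\mathrm{KL}(\nu'|\nu'')+\eta^3)$;*
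- *$W_2(\sigma',\sigma'')\le W_2(\nu',\nu'')$.*

**Theorem 4.10.** *There are universal constants $c,C>0$ with the following property. Let Assumption 1 hold, let $\mu_0$ have a finite second moment, and let $\Lambda\tau(1+\log n)^3\le c$. Then the output of Algorithm 1 satisfies*
$$\mathrm{KL}(\mu_N|\pi)\le C\left(\frac{W_2^2(\mu_0,\pi)+\tau}{n\tau}+(\Lambda\tau)^2\right).$$

*Proof.* After rescaling, put
$$\Omega=W_2^2(\mu_0,\pi)+1,\qquad\kappa=\eta^2(1+\log n)\le1,\qquad\varepsilon=\Omega/n+\eta^4 .$$
We track a time $l$ and measures $\sigma',\sigma''$ of mass $\alpha\le1$, with $\sigma''\le\pi R^l$ and $W_2^2(\sigma',\sigma'')\le C\Omega$. Initially $l=0$ and $(\sigma',\sigma'')=(\mu_0,\pi)$.

Perform the following round at most twice. If $\alpha\kappa\le8\Omega/n$, stop. Otherwise advance both measures by
$$k=\Big\lceil\frac\Omega{\alpha\kappa}\Big\rceil\le\frac{2\Omega}{\alpha\kappa}<\frac n4$$
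steps. By Lemma 4.8, their squared distance grows by at most $8\Omega$, and their KL divergence is at most $C\alpha\kappa$. Lemma 4.9 then splits off a term $\phi\pi$ with $\|\phi\|+\|\phi\|_{-1}\le C\sqrt\Omega$. It leaves a new pair of mass at most $C(\alpha\kappa+\eta^3)$.

If both rounds are completed, the step size condition gives $\alpha\kappa\le C(\kappa^3+\kappa\eta^3)\le C\eta^4$. In every case we therefore end with $l\le n/2$ and $\alpha\kappa\le C\varepsilon$.

The measure $\nu=(\pi R^l-\sigma'')+\sigma'$ is a probability measure. Let $h,h',h''$ be the densities at time $N$ of the chains whose laws at time $l$ are $\mu_l$, $\nu$ and $\pi R^l$, respectively.

The difference $h-h'$ comes from the terms $\phi$ that were split off. There are at most two, and each undergoes at least $n/2$ steps of $T$ followed by $Q$. By (4.11) and Proposition 4.7,
$$\|h-h'\|^2\le C\Omega/n.$$
Data processing, subadditivity and Lemma 4.8 give
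$$\mathrm{KL}(h'\pi|h''\pi)\le\mathrm{KL}(\sigma'R^{n-l}|\sigma''R^{n-l})\le C\Omega/n+\alpha\kappa\le C\varepsilon .$$
Finally, $h''=QT^n1$. So (4.12) and Proposition 4.7 give $\|h''-1\|^2\le C(\eta^4+\eta^2/n)\le C\varepsilon$. Lemma 3.1 concludes the proof. ∎

Choosing $\Lambda\tau$ as a small multiple of $\sqrt\epsilon$ and $n$ as a large multiple of $\Omega/(\tau\epsilon)$ gives the complexity bound.

**Corollary 4.11.** *Let $\Omega\ge W_2^2(\mu_0,\pi)+1/\Lambda$, and let $\epsilon\in(0,1)$ satisfy $\sqrt\epsilon\,\log^3(e\Lambda\Omega/\epsilon)\le1$. Then Algorithm 1 attains $\mathrm{KL}(\mu_N|\pi)\le\epsilon$ with $N\le C\Lambda\Omega\,\epsilon^{-3/2}$.*

**Remark 4.12.** For this schedule, the orders of both main terms in Theorem 4.10 are attained. Take $d=\beta=1$, $G=0$, $F=\lambda x^2/2$ and $n\tau\ge1$. The step sizes of the halving phase sum to at most $3$.

- For $\lambda=1$ and $\mu_0=\pi$, the excess variance obeys $e_{k+1}=(1-\tau_{k+1})^2e_k+\tau_{k+1}^2$. Hence $e_N\ge c\tau$ and $\mathrm{KL}\ge c\tau^2$.
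- For $\lambda=1/(n\tau)$ and $\mu_0$ a translate of $\pi$ by $W>0$, the mean stays above $cW$. Hence $\mathrm{KL}\ge cW^2/(n\tau)$.

### 4.2. Improved Convergence in Terms of the Poincaré Constant

If the bound may depend on $C_P$, the initial error decays exponentially.

**Theorem 4.13.** *Let Assumption 1 hold and let $\Lambda\tau\log^2(e+C_P/\tau)\le c$. Then $R$ has a unique stationary law $\pi_\tau=h_\tau\pi$, and*
$$\|h_\tau-1-m(\tau A)U_0\|\le C\Lambda\tau,\qquad\chi^2(\pi_\tau|\pi)\le C(\Lambda\tau)^{3/2}.\tag{4.14}$$
*For every $n\ge1$, the output of Algorithm 1 satisfies*
$$\chi^2(\mu_N|\pi)\le Ce^{-n\tau/(C_P+\tau)}\big(1+\chi^2(\mu_0|\pi)\big)+C(\Lambda\tau)^2 .$$

*Proof.* The number $\gamma=1-e^{-\tau/C_P}\ge\tau/(C_P+\tau)$ is admissible. On the mean-zero subspace $L_0^2$, the spectrum of $P$ lies in $[0,1-\gamma]$, so $\|Hf\|\le2\|(I-P)f\|$.

Define $B^*=(R-P)(I-P)^{-1}$ on $L_0^2$, and $B^*1=0$. Then $T=P+(I-P)B$, and $B$ maps into $L_0^2$. Proposition 4.5 gives
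$$\|B\|\le C\eta^{1/2},\qquad\|B1-\psi\|\le C\eta^2 .$$
The function $h_\tau=(I-B)^{-1}1$ has mean one and satisfies $Th_\tau=h_\tau$. Its Neumann series yields (4.14).

On $L_0^2$ we have $\|(z-P)^{-1}(I-P)\|\le2$ for $|z|\ge1-\gamma/2$. Using (4.13) on the circle of radius $(1-\gamma/2)(1+1/n)$, we obtain as before
$$\|T^n|_{L_0^2}\|\le C(1-\gamma/2)^n.$$
In particular, $h_\tau=\lim T^n1\ge0$. The stationary law is unique because $R$ has a positive transition density.

If $\mu_0=h_0\pi$, the density of $\mu_N$ is $Qh_\tau+QT^n(h_0-h_\tau)$. Proposition 4.7 and (4.14) give the last claim. ∎

For a fixed target and $\chi^2(\mu_0|\pi)<\infty$, accuracy $\epsilon$ in $\chi^2$ thus takes $O(\epsilon^{-1/2}\log\frac1\epsilon)$ iterations. The same holds for $\mathrm{KL}\le\chi^2$ and for $W_2^2\le4C_P\chi^2$ [19]. For $W_2^2$, the exponent is $1$ in [12] and $1/2$ in [23], both under strong convexity.

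## 5. The Exact Bias for Constant Step Sizes

In this section $U$ is fixed, we use the original scale, and asymptotic notation may depend on $U$. The field $b=\nabla U$ has locally bounded variation. Let $\Sigma$ be its jump set, with one-sided traces $b^\pm$, and put
$$\mathcal J=\int_\Sigma|b^+-b^-|^2\,\pi(x)\,d\mathcal H^{d-1}(x).$$

**Lemma 5.1.** *The quantity $\mathcal J$ is finite, and as $t\to0$,*
$$\langle U_0,P_tU_0\rangle=\|U_0\|^2-t\|b_0\|^2+\frac{2\mathcal J}{3\Gamma(1/2)}t^{3/2}+o(t^{3/2}).$$

**Theorem 5.2.** *Under Assumption 1, as $\tau\to0$,*
$$\frac{\mathrm{KL}(\pi_\tau|\pi)}{\tau^{3/2}}\to c_*\mathcal J,\qquad\frac{\chi^2(\pi_\tau|\pi)}{\tau^{3/2}}\to2c_*\mathcal J,\qquad c_*=\frac{5\zeta(-1/2)-\zeta(1/2)}{4\Gamma(1/2)}\approx0.0594,$$
*where $\zeta$ is the Riemann zeta function.*

*Proof.* For a polynomial $p$, let $m_p(z)=p(e^{-z})(1-e^{-z})$. Then $m_p^2=\sum_jc_je^{-jz}$ with $\sum c_j=\sum jc_j=0$. We have
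$$\int_0^\infty(e^{-jz}-1+jz)z^{-5/2}dz=\tfrac43\Gamma(1/2)j^{3/2}.$$
Lemma 5.1 therefore gives
$$\tau^{-3/2}\|m_p(\tau A)U_0\|^2\to\frac{\mathcal J}{2\Gamma(1/2)^2}\int_0^\infty m_p(z)^2z^{-5/2}dz.\tag{5.1}$$

The function $m(z)/(1-e^{-z})$ is continuous on $[0,\infty]$. For any $\delta>0$ we can thus choose $p$ with $|m-m_p|\le\delta(1-e^{-z})$. By (5.1) for the polynomial $1$, we get $\|(m-m_p)(\tau A)U_0\|=O(\delta\tau^{3/4})$. So (5.1) holds for $m$ as well.

For $\operatorname{Re}s>2$, termwise integration shows that the Mellin transform of $(m(z)^2-1)/z^2$ is
$$\Gamma(s)\big(\zeta(s-1)-\zeta(s)\big)-2\Gamma(s-1)\zeta(s-1).$$
Its continuation to $0<\operatorname{Re}s<2$ is the Mellin transform of $m(z)^2/z^2$. Taking $s=1/2$ gives
$$\int_0^\infty m(z)^2z^{-5/2}dz=\Gamma(1/2)\big(5\zeta(-1/2)-\zeta(1/2)\big).$$
Together with (4.14), this proves the limit for $\chi^2$.

Since $U_0$ is Lipschitz and the stationary diffusion has increments of size $O(\sqrt\tau)$ in $L^4$,
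$$\|m_p(\tau A)U_0\|_4^4\le C_p\|U_0-P_\tau U_0\|_4^4=O(\tau^2).$$
Also, $h_\tau-1$ is within $O(\delta\tau^{3/4}+\tau)$ of $m_p(\tau A)U_0$ in $L^2(\pi)$. As $\delta$ is arbitrary, for every $r>0$,
$$\int_{\{|h_\tau-1|>r\}}(h_\tau-1)^2d\pi=o(\tau^{3/2}).$$
The limit for KL now follows from $\Psi(1+t)\le t^2$ and $\Psi(1+t)\sim t^2/2$ as $t\to0$. ∎

**Remark 5.3.** Let $F$ be smooth and $G=\lambda|\cdot|_1$, and let the nonzero rows $k_i$ of $K$ be pairwise non-parallel. This includes the anisotropic TV–$L^2$ model. Then $\mathcal J=4\lambda^2\sum_i|k_i|^3p_i(0)>0$, where $p_i$ is the density of $k_i\cdot X$ under $\pi$. For such models, a second-order KL bias is impossible with constant steps.

## 6. Conclusion and Future Work

Under Assumption 1, the jumps of $\nabla U$ cause a KL bias of exact order $\tau^{3/2}$ for constant steps. A short phase of decreasing steps removes this error and leaves a last-iterate bias of order $(\Lambda\tau)^2$.

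**Future Work.** We have not shown that the exponent in Corollary 4.11 is optimal among all schedules. It would also be useful to exploit separability of $G$ and sparsity of $K$, since $\Lambda$ grows linearly with the number of pixels in imaging problems.

## Appendix A. Proofs

**Proof of Lemma 3.1.** On $[0,\infty)$, $\Psi$ is comparable to the square of the Lipschitz function $(t-1)\sqrt{\log(2+t)/(1+t)}$. Hence $\Psi(h)\le C\Psi(h')+C(h-h')^2$. The variational formula for entropy gives
$$\int h'\log h''\,d\pi\le\mathrm{KL}(h'\pi|h''\pi)+\log\|h''\|^2.$$
Therefore $\mathrm{KL}(h'\pi|\pi)\le2\,\mathrm{KL}(h'\pi|h''\pi)+\|h''-1\|^2$. ∎

**Proof of Lemma 4.1.** We have $\int\Delta\hat U\,d\pi=\langle\hat b,b\rangle\le C\eta^2$ and $|\nabla\hat b|^2\le2\eta\Delta\hat U$. Thus $\|\nabla\hat b\|^2\le C\eta^3$. For $\omega=U-\hat U\in[0,\eta/2]$, integration by parts and $\Delta U\ge0$ give
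$$\|\nabla\omega\|^2\le\int\omega\,(\Delta\hat U+b\cdot\nabla\omega)\,d\pi\le C\eta^3 .$$

For the next two estimates it suffices to take $u\in C_c^\infty$. We may also assume that $U$ and $\hat U$ are smooth. Indeed, mollifying both with the same kernel preserves convexity and the bounds on $U-\hat U$ and $\nabla^2\hat U$, and both sides of the estimates converge.

Let $v=\nabla u$ and $\Gamma_2=|\nabla^2u|^2+v\cdot\nabla^2U\,v$. Direct differentiation gives
$$\operatorname{div}\big(\pi\,[\nabla^2u\,v+(Au)v]\big)=\pi\,[\Gamma_2-(Au)^2].$$
Integrating yields Bochner's identity $\int\Gamma_2\,d\pi=\|Au\|^2$, and so $\|\nabla^2u\|\le\|Au\|$. Multiplying instead by a smooth function $\varphi$ and integrating by parts twice yields
$$\int v\cdot\nabla^2\varphi\,v\,d\pi=\int\varphi\,[\Gamma_2-(Au)^2]\,d\pi+2\int Au\;v\cdot\nabla\varphi\,d\pi .$$
Take $\varphi=q^2/2$ with $q=\eta+\hat U-U\in[\eta/2,\eta]$. Then $\nabla^2\varphi=\nabla q\otimes\nabla q+q(\nabla^2\hat U-\nabla^2U)$, so
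$$\|v\cdot\nabla q\|^2+\frac\eta2\int v\cdot\nabla^2\hat U\,v\,d\pi\le2\eta\|Au\|^2+2\eta\|Au\|\,\|v\cdot\nabla q\| .$$
By Young's inequality, the left side is at most $C\eta\|Au\|^2$. The second estimate follows because $\nabla q=\hat b-b$ and $|\nabla^2\hat U\,v|^2\le2\eta\,v\cdot\nabla^2\hat U\,v$.

For (4.1), define
$$\mathcal B(V,\phi)=-\langle\nabla V,\nabla^2\phi\rangle-\langle\operatorname{div}V-b\cdot V,A\phi\rangle .$$
For $V,\phi\in C_c^\infty$, this equals $\int\pi\,V\cdot\nabla^2U(dx)\nabla\phi$, where $\nabla^2U$ is a positive semidefinite measure. Cauchy–Schwarz, Bochner's identity and $\int\pi\,\Delta U(dx)=\|b\|^2$ give
$$|\mathcal B(V,\phi)|\le\|V\|_\infty\|b\|\,\|A\phi\|.$$
By approximation, this extends to bounded $V\in H^1(\pi)$ and $\phi\in\operatorname{dom}A$. Finally,
$$\frac d{ds}\langle P_sb_0,\nabla P_{t-s}u\rangle=\mathcal B(P_sb_0,P_{t-s}u),\qquad|P_sb_0|\le L .$$
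Integrating over $(0,t)$ proves (4.1). ∎

**Proof of Lemma 4.2.** By density, let $u\in C_c^\infty$, and put $\phi=-Au$.

*Truncation.* Let $w$ minimise $\int(\frac12|\nabla w|^2+w)\,d\pi$ over $\{w\in H^1(\pi):w\ge u\}$. A minimiser exists by the Poincaré inequality. The Lewy–Stampacchia inequality [11] states that $\tilde\phi=-Aw$ satisfies
$$\min\{\phi,1\}\le\tilde\phi\le1.$$
By elliptic regularity, $w\in W^{2,p}_{\rm loc}$ for all finite $p$.

On the open set $O=\{w>u\}$ we have $\tilde\phi=1$. Almost everywhere outside $O$ we have $\nabla w=\nabla u$ and $\tilde\phi=\phi$. Both $\phi$ and $\tilde\phi$ have mean zero, so
$$\pi(O)=\int_O\phi\,d\pi\le\tfrac12\pi(O)+2\int\Xi(\phi)\,d\pi .$$
Thus $\pi(O)\le4\int\Xi(\phi)\,d\pi$.

*The ABP argument.* Since $w$ is bounded below, for each $y$ the function $w+\frac12|\cdot-y|^2$ has a minimiser $x$. It satisfies $y=x+\nabla w(x)$. At almost every such contact point, $I+\nabla^2w\succeq0$, and hence $\det(I+\nabla^2w)\le e^{\Delta w}$. The area formula gives
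$$1\le\int\pi(x+\nabla w(x))\,e^{\Delta w(x)}dx=\int e^{\tilde\phi(x)-D_x(\nabla w(x))}\,d\pi(x).$$
Since $e^t-1-t\le\Xi(t)$ for $t\le1$, it follows that
$$\int e^{\tilde\phi}\big(1-e^{-D_x(\nabla w)}\big)d\pi\le\int(e^{\tilde\phi}-1-\tilde\phi)\,d\pi\le\pi(O)+\int\Xi(\phi)\,d\pi .$$
Outside $O\cup\{\phi<-1\}$, the left integrand is at least $c\min\{1,D_x(\nabla u)\}$. That exceptional set has measure at most $5\int\Xi(\phi)\,d\pi$. ∎

**Proof of Lemma 4.3.** For almost every $x$ we have $a(x)=p-\nabla F(x)$, with $p\in\partial F(x')$ and $|x'-x|\le\eta$. Here $x'=S_1(x-g(x))$ in case (a), and $x'=x-g(x)$ in case (b). The subgradient inequalities at $x'$ and at $x$, together with convexity of $G\circ K$, give
$$a(x)\cdot z\le D_x(z)+\eta|a(x)|\qquad\text{for all }z.\tag{A.1}$$

*Size of $a$.* We claim that $|a|\le2\eta$ and $\|a\|_1\le C\eta^3$, which imply $\|a\|\le C\eta^2$. In case (b), $|a|\le\beta\eta\le\eta^3$.

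In case (a), the first bound is clear. For the second, take $z=2\eta a/|a|$ in (A.1). Apply Jensen's inequality conditionally on the component of $\xi$ along $z$, and use $D_x(sz)\ge D_x(z)$ for $s\ge1$. This gives
$$\eta|a(x)|\le D_x(z)\le C\,\mathrm ED_x(2\eta\xi)=C\int_0^{2\eta^2}\operatorname{div}(e^{s\Delta}b)(x)\,ds .$$
The claim follows because $\int\operatorname{div}(e^{s\Delta}b)\,d\pi=\langle e^{s\Delta}b,b\rangle\le\eta^2$.

*The $L^2$ bound.* Let $u=(A+\gamma)^{-1}\phi$ and $\mathcal S\phi=a\cdot\nabla u$. By (3.1),
$$\|\mathcal S\phi\|_\infty\le\vartheta\|\phi\|_\infty,\qquad\vartheta=3\eta\gamma^{-1/2}.$$
If $|\mathcal S\phi(x)|>\lambda$, then (A.1) shows that one of the two numbers $D_x(\pm4\eta^2\lambda^{-1}\nabla u)$ exceeds $2\eta^2$. Lemma 4.2 therefore gives
$$\pi(|\mathcal S\phi|>\lambda)\le C\eta^{-2}\int\Xi(\eta^2Au/\lambda)\,d\pi\le C\eta^{-2}\int\Xi(\eta^2\phi/\lambda)\,d\pi .$$
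The last step is Jensen's inequality. Indeed, $Au=\phi-\gamma(A+\gamma)^{-1}\phi$, the operator $\gamma(A+\gamma)^{-1}$ is Markov and preserves $\pi$, and $\Xi$ is comparable to the convex function $\sqrt{1+t^2}-1$.

The part of $\phi$ with $|\phi|\le\lambda/\vartheta$ contributes at most $\lambda$ to $|\mathcal S\phi|$. Hence
$$\pi(|\mathcal S\phi|>2\lambda)\le C\eta^{-2}\int_{\{\vartheta|\phi|>\lambda\}}\Xi(\eta^2\phi/\lambda)\,d\pi .$$
Integrating against $\lambda\,d\lambda$ and using admissibility of $\gamma$,
$$\|\mathcal S\phi\|^2\le C\eta^2\big(1+\log(\vartheta/\eta^2)\big)\|\phi\|^2\le C\eta\|\phi\|^2 .$$

*The $L^1$ bound.* For $t\ge0$ we have $t\le\min\{1,t\}+t^2$. So for $s>0$, (A.1) gives
$$s|a\cdot\nabla u|\le\eta|a|+\sum_\pm\min\{1,D_x(\pm s\nabla u)\}+s^2|a\cdot\nabla u|^2 .$$
The integral of the right side is at most $C\eta^4+Cs^2\|\phi\|^2$. Choose $s=\eta^2/\|\phi\|$. ∎

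**Proof of Lemma 4.4.** Let $\mathsf n_t$ be the law of $\sqrt{2t}\,\xi$. The density of $w_t$ with respect to $\mathsf n_t$ is $Z=\exp(-\frac12\tilde b(x)\cdot w-\frac t4|\tilde b(x)|^2)$. Let $q\in\{3,2\}$ be conjugate to $p$. For $\Phi\ge0$, Hölder's inequality gives
$$(\mathrm E\,\Phi(Y_t,w_t))^p\le\Big(\int Z^qe^{(q-1)b_1(x)\cdot w}d\mathsf n_t\Big)^{p-1}\int\Phi(x+w,w)^pe^{-b_1(x)\cdot w}d\mathsf n_t .$$
The first integral equals
$$\exp\Big(t\big|(q-1)b_1-\tfrac q2\tilde b\big|^2-\tfrac{qt}4|\tilde b|^2\Big)\le Ce^{-t|b_1(x)|^2/4},$$
because $(q/2-1)^2-q/4=-1/2$ for both values of $q$.

With $y=x+w$, smoothness of $U_1$ and convexity of $U_0$ give
$$\pi(x)e^{-b_1(x)\cdot w}\le\pi(y)\,e^{\beta|w|^2/2+b_0(y)\cdot w}.$$
For fixed $y$, the last exponential has $L^2(\mathsf n_t)$ norm at most $C$, since $\beta d$ and $L$ are small. Changing variables and applying Cauchy–Schwarz in $w$ yields
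$$\int e^{t|b_1(x)|^2/8}(\mathrm E\,\Phi(Y_t,w_t))^p\,d\pi(x)\le C\int\big(\mathrm E\,\Phi(y,\sqrt{2t}\,\xi)^{2p}\big)^{1/2}d\pi(y).$$
Now (4.2) follows from the bound
$$|V\dot Y_t|\le\frac{|Vw_t|}{2t}+Ct^{-1/2}e^{t|b_1(x)|^2/16}|V|$$
and the Gaussian moments $(\mathrm E|V\xi|^8)^{1/8}\le C|V|$ and $\beta(\mathrm E|\xi|^8)^{1/8}\le C\eta^2$.

The bound on $\mathcal C_t$ follows from $|b(Y_t)-\tilde b(x)|\le5\eta+\beta|w_t|$. The first bound in (4.4) follows from $\partial_tR_tu=\mathrm E[\nabla u(Y_t)\cdot\dot Y_t]$.

Gaussian integration by parts also gives $\partial_tR_tu=-R_tAu+\mathcal C_t\nabla u$ for $u\in C_c^\infty$. In integrated form, this extends to $\operatorname{dom}A$. Differentiating $R_sP_{t-s}u$ in $s$ proves the identity in (4.3), which extends to $L^2(\pi)$ by density. Together with (3.1), it gives the second bound in (4.4). ∎

**Proof of Lemma 4.8.** The map $S_1$ is nonexpansive, and $g$ is monotone with $|g|\le\eta$. So $\mathsf Sx=S_1(x-g(x))$ satisfies
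$$|\mathsf Sx-\mathsf Sy|^2\le|x-y|^2+4\eta^2.$$
Synchronous coupling gives the first claim.

For the second, joint convexity reduces the problem to $\nu'=\delta_x$ and $\nu''=\delta_y$. Let $(X_i)$ be the chain started at $x$. With the same noise, set $X_0'=y$ and
$$X_{i+1}'=\mathsf SX_i'+s_i+\sqrt2\,\xi_{i+1},\qquad s_i=\frac{\mathsf SX_i-\mathsf SX_i'}{k-i}.$$
Then $X_k'=X_k$. Writing $r_i=|X_i-X_i'|$, with the convention $0/0=0$,
$$|s_i|^2+\frac{r_{i+1}^2}{k-i-1}=\frac{|\mathsf SX_i-\mathsf SX_i'|^2}{k-i}\le\frac{r_i^2+4\eta^2}{k-i}.$$
Summing gives $\sum_i|s_i|^2\le|x-y|^2/k+4\eta^2(1+\log k)$. By the chain rule, the KL divergence of the law of $(X_i')$ from that of the chain started at $y$ is at most $\frac14\mathrm E\sum_i|s_i|^2$. Projecting on time $k$ proves the claim. ∎

**Proof of Lemma 4.9.** Let $O_1=\{d\nu'/d\nu''>2\}$ and $O_2=\{T^l1>2\}$. For $t\ge2$ we have $t\le C\Psi(t)$ and $t\le2(t-1)^2$. With (4.12), this gives
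$$\nu'(O_1)\le C\,\mathrm{KL}(\nu'|\nu''),\qquad\nu''(O_2)\le C\eta^3.$$
Take an optimal coupling of $\nu'$ and $\nu''$. Let $\sigma',\sigma''$ be the marginals of its restriction to $\{(x,y):x\in O_1\cup O_2\text{ or }y\in O_2\}$. Their mass is at most $\nu'(O_1)+3\nu''(O_2)$, and their distance is at most $W_2(\nu',\nu'')$.

The remaining marginals $\nu'-\sigma'$ and $\nu''-\sigma''$ are both bounded by $4\pi$, and their distance is also at most $W_2(\nu',\nu'')$. Define $\phi\pi$ as their difference.

Since $\pi$ is log-concave, the functional $h\pi\mapsto\int h^p\,d\pi$ is displacement convex for every $p>1$ [2, Section 9.4]. Letting $p\to\infty$ shows that the geodesic $(\nu_s)$ between the remaining marginals is bounded by $4\pi$. As in [16], for $u\in C_c^\infty$,
$$|\langle\phi,u\rangle|\le W_2(\nu',\nu'')\int_0^1\Big(\int|\nabla u|^2d\nu_s\Big)^{1/2}ds\le2W_2(\nu',\nu'')\|\nabla u\|.\qquad∎$$

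**Proof of Lemma 5.1.** Let $\Theta(x,y)=|b_0(y)-b_0(x)|^2\le4L^2$. The field $b_0$ is bounded, has locally bounded variation, and has the same jumps as $b$.

The jump formula for bounded BV functions ([20]; see also [13, Lemma 8.2]) states that, for fixed $z$ and $r\downarrow0$, the measures $r^{-1}\Theta(x,x+rz)\,dx$ converge vaguely to $|b^+-b^-|^2|z\cdot n_\Sigma|\,\mathcal H^{d-1}|_\Sigma$. Here $n_\Sigma$ is the unit normal.

Choose $\theta>0$ with $\pi(x)=O(e^{-\theta|x|})$. For $r\le1$ and $\varrho\ge0$,
$$\frac1r\int_{|x|\ge\varrho}\Theta(x,x+rz)\,d\pi(x)\le C_U|z|e^{\theta|z|}\int_{|y|\ge\varrho-|z|}e^{-\theta|y|}\,|\nabla^2U_0|(dy),$$
where $C_U$ depends only on $U$. The last integral is finite, because $|\nabla^2U_0|\le\Delta U_0$ gives mass $O(s^{d-1})$ to balls of radius $s$. We may therefore integrate the jump formula against $\pi$ and a Gaussian $z$. This shows that $\mathcal J<\infty$ and that, for $Z_0\sim\pi$,
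$$\mathrm E\,\Theta(Z_0,Z_0+\sqrt{2t}\,\xi)=\frac{2\mathcal J}{\Gamma(1/2)}\sqrt t+o(\sqrt t).$$

Let $(Z_t)$ be the stationary Langevin diffusion. By Girsanov's theorem, the KL divergence of the law of $(Z_0,Z_t)$ from that of $(Z_0,Z_0+\sqrt{2t}\,\xi)$ is at most $t\|b\|^2/4$. Their Hellinger distance is thus $O(\sqrt t)$. Since $\Theta$ is bounded, the square roots of its two expectations differ by $O(\sqrt t)$. Hence
$$\langle b_0,b_0-P_tb_0\rangle=\tfrac12\mathrm E\,\Theta(Z_0,Z_t)=\frac{\mathcal J}{\Gamma(1/2)}\sqrt t+o(\sqrt t).$$

Since $U_0\in H^1(\pi)$, the spectral theorem gives $\|AP_sU_0\|=o(s^{-1/2})$. By (4.1), which is invariant under rescaling,
$$\frac d{dt}\langle U_0,P_tU_0\rangle=-\langle b_0,\nabla P_tU_0\rangle=-\|b_0\|^2+\frac{\mathcal J}{\Gamma(1/2)}\sqrt t+o(\sqrt t).$$
Integrating in $t$ proves the lemma. ∎
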